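# The likelihood of stagnation in the full alternating Anderson–Richardson method

Claude

*Autonomous unpublished manuscript*

**Summary**

The alternating Anderson–Richardson method performs one Anderson mixing after every $p$ Richardson sweeps. We quantify the protection against stagnation that the period $p$ provides, assuming full memory and exact arithmetic. Let $s=\lfloor p/2\rfloor$ for real data with $p\ge2$, and $s=p$ for complex data. For every nonsingular matrix, the initial guesses from which the method fails form a set of real codimension at least $s$. For a Gaussian initial error or residual, the probability that some cycle changes the residual by a relative amount at most $\varepsilon$ is at most $(L\varepsilon)^s$, where $L$ depends only on the order and the condition number of the matrix. The value of $s$ is optimal for every $p$. Furthermore, $L$ cannot be bounded by a polynomial in the order, even for normal matrices with condition number at most 3. The same results hold for plateaus of $p$ steps anywhere in a run of full GMRES.

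**KEYWORDS**

Anderson acceleration, GMRES, random initial guess, Richardson iteration, stagnation

## 1 | INTRODUCTION

This work concerns the reliability of a linear solver designed to need few global reductions. Krylov methods such as GMRES[1] compute inner products at every step, whereas Richardson's iteration computes none but is often slow or divergent. The *alternating Anderson–Richardson* method (AAR) of Pratapa, Suryanarayana, and Pask[2,3] lies between the two: it applies an Anderson mixing[4] once every $p$ Richardson sweeps. The case $p=1$ is the Anderson–Richardson method (AR). A method is called *full* if the mixing uses all previous iterates.

Full AR follows GMRES until the first stagnation and does not recover from it.[5,6] Lupo Pasini[7] showed that full AAR can pass through a stagnation of fewer than $p$ steps, and remarked that alternation therefore makes failure less likely (see Remark 3 in that work). Later analyses treat other alternating schemes and nonlinear problems,[8,9] but they do not say how much less likely failure becomes.

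Counting equations suggests an answer, since a stagnation of $p$ steps imposes $p$ conditions on the initial guess. However, the matrix is fixed, and the conditions can be dependent. For a real skew-symmetric matrix, every odd step of GMRES stagnates for every real initial guess. The literature on GMRES characterizes stagnation,[10] shows that it can occur in any pattern,[11] studies the equations for stagnation from the first step on,[12,13] and gives conditions on the matrix that exclude it.[14] Joubert[15] studied when the breakdown of Lanczos methods is confined to a null set of initial vectors. We know of no earlier bound on the likelihood of stagnation that holds for every matrix and improves with the length of the stagnation.

Here we prove that at least half of the real conditions, rounded down, are always independent, and that this fraction is optimal. This gives the sharp codimension of the set of failing initial guesses and the sharp power of $\varepsilon$ in the probability of stagnating to within $\varepsilon$. No assumption is made on the eigenvalues or the Jordan structure beyond nonsingularity. We also construct well-conditioned normal matrices of order $n$ on which, with high probability, GMRES makes relative progress at most $\exp(-cn^{1/4})$ over at least $c\sqrt n$ consecutive steps. All statements concern full memory and exact arithmetic.

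Section 2 recalls full AAR and relates its cycles to GMRES. Section 3 contains the upper bounds, and Section 4 analyzes two test cases that show their limits. Section 5 lists open problems.

## 2 | FULL AAR METHOD

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\delta\in\{1,2\}$ be its real dimension. We consider
$$A\mathbf x=\mathbf b,\qquad A\in\mathbb F^{n\times n}\ \text{nonsingular}.\tag{1}$$
Norms are Euclidean, and $\kappa=\|A\|\,\|A^{-1}\|$. For an initial guess $\mathbf x^0\in\mathbb F^n$ with residual $\mathbf r^0=\mathbf b-A\mathbf x^0$, we write $\mathcal K_j=\operatorname{span}\{\mathbf r^0,\dots,A^{j-1}\mathbf r^0\}$. The *grade* $\nu$ is the largest dimension of these spaces.

Set $\bar{\mathbf x}^0=\mathbf x^0$. For $\ell=0,1,\dots$, a *cycle* of full AAR performs the sweeps
$$\mathbf x^{\ell p+1}=\bar{\mathbf x}^{\ell p}+\beta_{\ell p}\bar{\mathbf r}^{\ell p},\qquad \mathbf x^{k+1}=\mathbf x^k+\omega\mathbf r^k\quad(\ell p<k<(\ell+1)p),$$
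where $\mathbf r^k$ and $\bar{\mathbf r}^k$ are the residuals of $\mathbf x^k$ and $\bar{\mathbf x}^k$. The mixing then defines $\bar{\mathbf x}^{(\ell+1)p}$ as the point of least residual norm in $\mathbf x^0+\mathcal R(X_{(\ell+1)p})$, where
$$X_k=[\mathbf x^1-\mathbf x^0,\dots,\mathbf x^k-\mathbf x^{k-1}].$$
This point is unique even if $X_k$ is rank deficient. The relaxation parameters $\omega$ and $\beta_{\ell p}$ are arbitrary nonzero numbers, and the method stops when a mixed residual vanishes. The *progress* of the cycle is $\|\bar{\mathbf r}^{\ell p}-\bar{\mathbf r}^{(\ell+1)p}\|/\|\bar{\mathbf r}^{\ell p}\|$.

### 2.1 | Comparison with GMRES

The GMRES iterate $\mathbf x_G^k$ minimizes the residual norm over $\mathbf x^0+\mathcal K_k$. Its residual $\mathbf r_G^k$ is orthogonal to $A\mathcal K_k$. With $\rho_k=\|\mathbf r_G^k\|$, define
$$\sigma_{k,p}(\mathbf r^0)=\frac{\|\mathbf r_G^k-\mathbf r_G^{k+p}\|}{\rho_k}=\Big(1-\frac{\rho_{k+p}^2}{\rho_k^2}\Big)^{1/2},\qquad \sigma_p(\mathbf r^0)=\min_{k\ge0}\sigma_{k,p}(\mathbf r^0),\tag{2}$$
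where $\sigma_{k,p}=1$ for $k\ge\nu$. Thus, $\sigma_{k,p}<1$ if and only if $k+p<\nu$. These quantities do not change when $A$ or $\mathbf r^0$ is rescaled.

The following preparatory lemma is the convergence criterion of Lupo Pasini,[7] in the form that we need.

**Lemma 1.** *Every $\bar{\mathbf x}^{\ell p}$ is a GMRES iterate. If $d_\ell$ is the least index with $\bar{\mathbf x}^{\ell p}=\mathbf x_G^{d_\ell}$ and $d_\ell<\nu$, then*
$$\bar{\mathbf x}^{(\ell+1)p}=\mathbf x_G^{d_\ell+p},\qquad d_\ell\le d_{\ell+1}\le d_\ell+p.$$
*In particular, every cycle has progress at least $\sigma_p(\mathbf r^0)$. If $\sigma_p(\mathbf r^0)>0$, full AAR solves (1) in finitely many cycles. Otherwise, its residuals stay bounded away from zero.*

*Proof.* Assume inductively that $\mathcal R(X_{\ell p})=\mathcal K_e$ with $d_\ell\le e\le d_\ell+p$. This holds for $\ell=0$ with $e=d_0=0$. By minimality of $d_\ell$, we have $\bar{\mathbf r}^{\ell p}=f(A)\mathbf r^0$ with $f(0)=1$ and $\deg f=d_\ell$. Each sweep raises the degree of the residual polynomial by exactly one. Hence, for $1\le i\le p$, the vector $\mathbf x^{\ell p+i}-\mathbf x^0$ is a polynomial in $A$ of exact degree $d_\ell+i-1$ applied to $\mathbf r^0$. Therefore, $\mathcal R(X_{(\ell+1)p})=\mathcal K_{d_\ell+p}$, and the mixing returns $\mathbf x_G^{d_\ell+p}$. The inequalities for $d_{\ell+1}$ follow from the monotonicity of $\rho_k$, and they complete the induction.

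If $\sigma_p>0$, then $d_\ell$ increases strictly until it reaches $\nu$. If $\sigma_{k,p}=0$, then $\mathbf x_G^k=\dots=\mathbf x_G^{k+p}$, so $d_\ell\le k$ implies $d_{\ell+1}\le k$. All iterates then lie in $\mathbf x^0+\mathcal K_{k+p}$ and have residual norm at least $\rho_k>0$. □

*Remark 1.* We included the proof because the identity $\bar{\mathbf x}^{\ell p}=\mathbf x_G^{\ell p}$, asserted in Theorem 2 of Lupo Pasini,[7] can fail after a short stagnation. Take real data with $A$ skew-symmetric, $\nu\ge6$, and $p=3$. Odd and even powers of $A$ map $\mathbf r^0$ to orthogonal vectors, so the odd steps of GMRES stagnate. The even steps do not, because $A^2$ is negative definite. Thus, $d_1=2$ and $\bar{\mathbf x}^6=\mathbf x_G^5\ne\mathbf x_G^6$.

*Remark 2.* Small progress is harmful even when it is not zero. Let $p\ge2$ and $\beta_{\ell p}=\beta$ with $|\beta|\,\|A\|\le1/2$. Each cycle contributes the column $\omega(I-\beta A)\bar{\mathbf r}^{\ell p}$ to $X_k$. If a cycle has progress $\sigma<1$, its column and that of the next cycle differ by a relative amount at most $3\sigma$. From then on, $X_k$ has condition number at least $1/(3\sigma)$ under every column scaling.

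## 3 | LIKELIHOOD OF STAGNATION

From now on, we set
$$s=\lfloor\delta p/2\rfloor.$$
In this section, we assume $s\ge1$, which excludes only real AR, and we normalize $\|A\|=1$.

### 3.1 | Perturbations that commute with $A$

Krylov subspaces can be arbitrarily sensitive to a general perturbation of $\mathbf r^0$. We therefore use only the perturbations
$$\mathbf r^0\mapsto G_\tau\mathbf r^0,\qquad G_\tau=\exp(Y_\tau),\qquad Y_\tau=\sum_{i=1}^n\tau_iA^i,\qquad\tau\in\mathbb F^n,$$
which map every $\mathcal K_j$ to $G_\tau\mathcal K_j$. This group action is the one behind the Toda flows.[16,17]

Let $\mathbf v_1,\dots,\mathbf v_\nu$ and $\mathbf w_1,\dots,\mathbf w_\nu$ be the Gram–Schmidt bases of the nested spaces $\mathcal K_j$ and $A\mathcal K_j$, respectively. The second is the basis used in simpler GMRES.[18] Both span $\mathcal K_\nu$. For fixed $k$ with $k+p<\nu$, put
$$\mathbf u=\mathbf r_G^k/\rho_k,\qquad W=[\mathbf w_1,\dots,\mathbf w_k],\qquad Z=[\mathbf w_{k+1},\dots,\mathbf w_{k+p}],$$
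so that $\sigma_{k,p}=\|Z^*\mathbf u\|$. The first-order effect of $G_\tau$ will be described by the real-linear map
$$J\tau=Z^*(Y_\tau+Y_\tau^*)\mathbf u.$$
We also fix the constants
$$\mu=\tfrac12\kappa^{-n},\qquad\theta=\frac{\mu^2}{80n^3},\qquad\gamma=\theta^{2n^2+1}.$$

**Lemma 2.** *If $\sigma_{k,p}(\mathbf r^0)\le\gamma$, there is a real subspace $S\subset\mathbb F^n$ of real dimension $s$ such that $\|J\tau\|\ge\gamma\|\tau\|$ for all $\tau\in S$.*

The idea is that $A^i$ affects only the first $i$ steps of an exact plateau, and $(A^*)^i$ only the last $i$. The two effects cannot cancel before they meet in the middle. For an approximate plateau, we must first decide where it begins and ends.

*Proof.* The hypothesis gives $k+p<\nu$, and so $n\ge2$. We proceed in four steps.

1\. *Entries of the powers of $A$.* For $i\ge1$,
$$\mathbf w_j^*A^i\mathbf v_l=0\ \text{ if } i<j+1-l,\qquad \mathbf w_l^*A^i\mathbf w_j=0\ \text{ if } i<l-j.\tag{3}$$
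To bound the first nonzero entries, note that
$$|\mathbf w_j^*A\mathbf v_j|=\operatorname{dist}(A\mathbf v_j,A\mathcal K_{j-1})\ge\kappa^{-1}.$$
For $j<\nu$, the orthogonal complement of $A\mathcal K_{j-1}$ in $\mathcal K_{j+1}$ has the two orthonormal bases $(\mathbf r_G^{j-1}/\rho_{j-1},\mathbf v_{j+1})$ and $(\mathbf r_G^j/\rho_j,\mathbf w_j)$. The diagonal entries of a unitary $2\times2$ matrix have equal moduli, so $|\mathbf v_{j+1}^*\mathbf w_j|=\rho_j/\rho_{j-1}$. Consequently,
$$|\mathbf w_j^*A\mathbf y|\ge\kappa^{-1}|\mathbf v_j^*\mathbf y|\quad(\mathbf y\in\mathcal K_j),\qquad |\mathbf v_{j+1}^*\mathbf y|=\frac{\rho_j}{\rho_{j-1}}|\mathbf w_j^*\mathbf y|\quad(\mathbf y\in A\mathcal K_j).$$
Applying these two relations alternately yields
$$|\mathbf w_j^*A^{j+1-l}\mathbf v_l|\ge\kappa^{-n}\frac{\rho_{j-1}}{\rho_{l-1}}\quad(l\le j),\qquad |\mathbf w_l^*A^{l-j}\mathbf w_j|\ge\kappa^{-n}\frac{\rho_{l-1}}{\rho_{j-1}}\quad(l>j).\tag{4}$$

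2\. *The ends of the plateau.* Let $\alpha_l=|\mathbf v_l^*\mathbf u|$ and $\eta_l=|\mathbf w_l^*\mathbf u|$. Then $\alpha_l=0$ for $l>k+1$, $\eta_l=0$ for $l\le k$, and $\sum\alpha_l^2=\sum\eta_l^2=1$. For $1\le a\le k+1\le b\le\nu$,
$$\sum_{l\le a}\alpha_l^2=\frac{\rho_k^2}{\rho_{a-1}^2},\qquad\sum_{l\ge b}\eta_l^2=\frac{\rho_{b-1}^2}{\rho_k^2}.\tag{5}$$
Indeed, the projection of $\mathbf u$ onto $\mathcal K_a$ is orthogonal to $A\mathcal K_{a-1}$. It is therefore a multiple of $\mathbf r_G^{a-1}$, and $\mathbf u^*\mathbf r_G^{a-1}=\rho_k$. This gives the first identity. The second holds because $\mathbf r_G^{b-1}$ is the component of $\mathbf r_G^k$ orthogonal to $A\mathcal K_{b-1}$.

We select $a$ and $b$ by a Newton polygon argument. For $0<t\le1$, let $a(t)$ maximize $\alpha_lt^{-l}$, and let $b(t)$ maximize $\eta_lt^l$. As $t$ decreases, $a(t)$ cannot decrease and $b(t)$ cannot increase, while $0\le b(t)-a(t)\le n-1$. Hence, two consecutive numbers among $1,\theta^2,\dots,\theta^{2n}$ give the same pair $(a,b)$. Let $t$ be their geometric mean, so that $\theta^{2n-1}\le t\le\theta$. Maximality at both $t\theta$ and $t/\theta$ gives
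$$\alpha_l\le\theta\alpha_at^{l-a}\quad(l\ne a),\qquad\eta_l\le\theta\eta_bt^{b-l}\quad(l\ne b).\tag{6}$$
Each of the two sequences has a term of size at least $n^{-1/2}$, so
$$\min\{\alpha_at^{1-a},\,\eta_bt^b\}\ge n^{-1/2}t^n\ge\theta^{2n^2}.\tag{7}$$
In particular, $\eta_b>\gamma\ge\sigma_{k,p}$, which forces $b>k+p$. Finally, (6) shows that both sums in (5) are at least $1-n\theta^2$. Therefore,
$$\rho_{b-1}/\rho_{a-1}\ge1/2.\tag{8}$$

3\. *Dominant entries of $J$.* We index the components of $J\tau$ by $j=k+1,\dots,k+p$, so that $a\le j<b$. We have
$$(J\tau)_j=\sum_{i=1}^n\big(\varphi_{ji}\tau_i+\overline{\psi_{ji}\tau_i}\big),\qquad\varphi_{ji}=\mathbf w_j^*A^i\mathbf u,\qquad\psi_{ji}=\mathbf u^*A^i\mathbf w_j.$$
Set $P_j=\alpha_at^{j+1-a}$ and $Q_j=\eta_bt^{b-j}$. Both are at least $\theta^{2n^2}$ by (7). Consider the expansion
$$t^i\varphi_{ji}=\sum_lt^i(\mathbf v_l^*\mathbf u)\,\mathbf w_j^*A^i\mathbf v_l.$$
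By (3), (6), and $\|A\|=1$, each term with $l\ne a$ has modulus at most $\theta P_j$. The same is true for $l=a$, unless $i=j+1-a$. In that case, the modulus lies in $[\mu P_j,P_j]$ by (4) and (8). Expanding $\mathbf u$ in the vectors $\mathbf w_l$ gives the corresponding statements for $\psi_{ji}$. Thus,
$$\begin{aligned}
t^i|\varphi_{ji}|/P_j&\in[\mu-n\theta,\,2]\ \text{ if } i=j+1-a, & t^i|\varphi_{ji}|/P_j&\le n\theta\ \text{ otherwise},\\
t^i|\psi_{ji}|/Q_j&\in[\mu-n\theta,\,2]\ \text{ if } i=b-j, & t^i|\psi_{ji}|/Q_j&\le n\theta\ \text{ otherwise}.
\end{aligned}\tag{9}$$

4\. *Choice of $S$.* The ratio $Q_j/P_j$ is a constant multiple of $t^{-2j}$. Evaluate this expression at the midpoint $j=k+(p+1)/2$, which may be a half-integer. For $1\le m\le\lceil p/2\rceil$, define
$$(j_m,i_m,N_m)=\begin{cases}(k+m,\ \ j_m+1-a,\ \ P_{j_m})&\text{if the value is at most }1,\\ (k+p+1-m,\ \ b-j_m,\ \ Q_{j_m})&\text{otherwise.}\end{cases}$$
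The indices $i_m$ are distinct and lie in $\{1,\dots,n\}$, and $N_m=\max\{P_{j_m},Q_{j_m}\}$. Put $h=\lfloor p/2\rfloor$. For $m\le h$, the index $j_m$ is at distance at least $1/2$ from the midpoint, so $\min\{P_{j_m},Q_{j_m}\}\le\theta N_m$.

Set $\tau_{i_m}=t^{i_m}z_m$, and set the other entries of $\tau$ to zero. Then
$$(Tz)_m:=(J\tau)_{j_m}/N_m=\sum_{m'}T_{mm'}z_{m'},$$
with real-linear maps $T_{mm'}:\mathbb F\to\mathbb F$. For $m\le h$, the bounds (9) give
$$|T_{mm}z_m|\ge(\mu-2n\theta)|z_m|\ge\tfrac\mu2|z_m|,\qquad\|T_{mm'}\|\le2n\theta\quad(m'\ne m).$$
We let $z'=(z_1,\dots,z_h)$ range over $\mathbb F^h$. If $p$ is even or $\mathbb F=\mathbb R$, we take $z_{h+1}=0$.

If $p$ is odd and $\mathbb F=\mathbb C$, choose a unit number $\zeta$ such that $\varphi_{ji}\zeta$ and $\overline{\psi_{ji}\zeta}$ point in the same direction for $(j,i)=(j_{h+1},i_{h+1})$. We let $z_{h+1}$ range over $\mathbb R\zeta$. By (9), we then have $|T_{h+1,h+1}z_{h+1}|\ge\frac\mu2|z_{h+1}|$ and $\|T_{h+1,m'}\|\le4$.

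In all cases, the resulting vectors $\tau$ form a real subspace $S$ of dimension $s$, and
$$\tfrac\mu2\|z'\|\le\|Tz\|+2n^2\theta\|z\|,\qquad\tfrac\mu2|z_{h+1}|\le\|Tz\|+4\sqrt n\,\|z'\|.$$
Combining these inequalities, we obtain
$$\|z\|\le\frac{20n}{\mu^2}\big(\|Tz\|+2n^2\theta\|z\|\big)=\frac{20n}{\mu^2}\|Tz\|+\frac12\|z\|.$$
Hence, $\|Tz\|\ge\theta\|z\|\ge\theta\|\tau\|$, and $\|J\tau\|\ge\theta^{2n^2}\|Tz\|\ge\gamma\|\tau\|$. □

Next, we extend the estimate to finite perturbations.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Under the hypothesis of Lemma 2, let $R=\gamma/(2C_1n)$. If $\|\tau\|,\|\tau'\|\le R$ and $\tau-\tau'\in S$, then*
$$\|\tau-\tau'\|\le\frac4\gamma\big(\sigma_{k,p}(G_\tau\mathbf r^0)+\sigma_{k,p}(G_{\tau'}\mathbf r^0)\big).$$

*Proof.* For $\|\tau\|\le R$, we have $\|Y_\tau\|\le\sqrt n\,R\le\gamma<1/8$. Write $G=G_\tau$ and $\Delta=G^*G-I$, so that $\|G\|^2\le2$ and $\|\Delta\|\le1/2$. Since $G$ commutes with $A$, the $k$th GMRES residual for $G\mathbf r^0$ is the shortest vector of the form $\rho_kG(\mathbf u-W\mathbf y)$. It equals $\rho_kG\hat{\mathbf u}$, where
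$$\hat{\mathbf u}=\mathbf u-W(I+W^*\Delta W)^{-1}W^*\Delta\mathbf u.$$
Define
$$\Phi(\tau)=(GZ)^*G\hat{\mathbf u}=Z^*\mathbf u+Z^*\Delta\mathbf u-Z^*\Delta W(I+W^*\Delta W)^{-1}W^*\Delta\mathbf u.\tag{10}$$
The columns of $GZ$ lie in $GA\mathcal K_{k+p}$. The projection of $G\hat{\mathbf u}$ onto this space has norm $\sigma_{k,p}(G\mathbf r^0)\|G\hat{\mathbf u}\|$, and $\|G\hat{\mathbf u}\|\le\|G\mathbf u\|\le\|G\|$. Therefore,
$$\|\Phi(\tau)\|\le2\sigma_{k,p}(G_\tau\mathbf r^0).\tag{11}$$

The right-hand side of (10) is a power series in $Y_\tau$ and $Y_\tau^*$ with linear term $J\tau$. Since $W$, $Z$, and $\mathbf u$ have norm at most one, it is majorized by the scalar series of $1/(2-e^{2y})$, which converges beyond $y=1/8$. Its second derivative with respect to $Y_\tau$ is thus bounded by an absolute constant $C_1\ge1$. This gives $\|D\Phi(\tau)-J\|\le C_1n\|\tau\|\le\gamma/2$. Integrating along the segment from $\tau'$ to $\tau$ and using Lemma 2, we find
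$$\|\Phi(\tau)-\Phi(\tau')\|\ge\tfrac\gamma2\|\tau-\tau'\|.$$
The claim now follows from (11). □

### 3.2 | Initial guesses for which full AAR fails

**Theorem 1.** *Let $A\in\mathbb F^{n\times n}$ be nonsingular, and let $s=\lfloor\delta p/2\rfloor\ge1$. The initial guesses in $\mathbb F^n$ from which full AAR with period $p$ does not solve (1) in finitely many cycles are contained in a countable union of smooth submanifolds of real codimension $s$.*

*Proof.* The map $\mathbf x^0\mapsto\mathbf r^0$ is an affine bijection. By Lemma 1, it suffices to consider each set $\{\sigma_{k,p}=0\}$. Near a point $\mathbf r^0$ of this set, the grade remains larger than $k+p$. Hence, $F=Z^*\mathbf u$ is a smooth function of the initial residual there, and $\|F\|=\sigma_{k,p}$. Lemma 3 with $\tau'=0$ gives
$$\|F(G_\tau\mathbf r^0)\|\ge\gamma\|\tau\|/4\qquad\text{for small }\tau\in S.$$
The differential of $F$ at $\mathbf r^0$ therefore has real rank at least $s$. Choose $s$ real components of $F$ with independent differentials. Near $\mathbf r^0$, their common zero set is a submanifold of codimension $s$ that contains $\{\sigma_{k,p}=0\}$. Countably many such neighborhoods cover this set. □

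### 3.3 | Probability of near-stagnation

Let $\boldsymbol\xi\in\mathbb F^n$ have independent standard normal real coordinates. We call the initial guess *Gaussian* if $\mathbf r^0=\boldsymbol\xi$ or $\mathbf r^0=A\boldsymbol\xi$. With $\mathbf x^0=\mathbf 0$, these cases describe a random right-hand side and a random solution, respectively.

**Theorem 2.** *There is an absolute constant $C$ such that, for every nonsingular $A\in\mathbb F^{n\times n}$, every $p$ with $s=\lfloor\delta p/2\rfloor\ge1$, and a Gaussian initial guess,*
$$\mathbb P\{\sigma_p(\mathbf r^0)\le\varepsilon\}\le(L\varepsilon)^s\quad\text{for all }\varepsilon>0,\qquad L=(2\kappa)^{Cn^3}.\tag{12}$$
*In particular, with probability at least $1-(L\varepsilon)^s$, every cycle of full AAR has progress greater than $\varepsilon$.*

*Proof.* We take $C$ large enough that $L\ge1/\gamma$, so we may assume $\varepsilon\le\gamma$. Fix $k<n$, and let $E=\{\mathbf r:\sigma_{k,p}(\mathbf r)\le\varepsilon\}$. Let $B\subset\mathbb F^n$ be the ball of radius $R/2$ about the origin, and put $d=\delta n$.

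For any fixed $\mathbf r$, consider $\Omega=\{\tau\in B:G_\tau\mathbf r\in E\}$. If $\Omega$ contains a point $\tau_0$, apply Lemma 3 to $G_{\tau_0}\mathbf r$, using $G_\tau=G_{\tau-\tau_0}G_{\tau_0}$. Every section of $\Omega$ parallel to the resulting subspace $S$ has diameter at most $8\varepsilon/\gamma$. Hence, $\operatorname{vol}\Omega\le(8\varepsilon/\gamma)^sR^{d-s}$. Since $B$ contains a cube of side $R/\sqrt d$,
$$\frac{\operatorname{vol}\Omega}{\operatorname{vol}B}\le(2n)^n\Big(\frac{8\varepsilon}{\gamma R}\Big)^s.\tag{13}$$

Now, fix $\tau\in B$, and let $\tilde G=\|G_\tau^{-1}\|\,G_\tau$. Then $\|\tilde G^{-1}\|=1$, and the real determinant of $\tilde G$ is at most $e^{2d\|Y_\tau\|}\le2$. The density of $\tilde G\boldsymbol\xi$ is thus everywhere at least half that of $\boldsymbol\xi$. Because $E$ is invariant under scaling and $G_\tau$ commutes with $A$, both Gaussian models satisfy
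$$\mathbb P\{\mathbf r^0\in E\}\le2\,\mathbb P\{G_\tau\mathbf r^0\in E\}.$$
We average over $\tau\in B$, apply Fubini's theorem and (13), and sum over $k<n$. This gives
$$\mathbb P\{\sigma_p(\mathbf r^0)\le\varepsilon\}\le(2n)^{n+1}\big(16C_1n\gamma^{-2}\varepsilon\big)^s.$$
Since $s\ge1$ and $\gamma^{-1}=(320n^3\kappa^{2n})^{2n^2+1}$, the bound (12) follows. The last assertion follows from Lemma 1. □

*Remark 3.* The constant does not involve eigenvalue gaps or the conditioning of an eigenvector basis. The result is also uniform over the position of the plateau and over the relaxation parameters.

## 4 | TEST CASES

We now show that the exponent in Section 3 cannot be raised and that the constant cannot be made polynomial in $n$. Both test cases are treated analytically.

### 4.1 | Signed circulant blocks

The first example modifies the block circulant test of Lupo Pasini.[7] Let $U$ be the orthogonal matrix of order $p+1$ defined by $U\mathbf e_i=\mathbf e_{i+1}$ for $i\le p$ and $U\mathbf e_{p+1}=-\mathbf e_1$.

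**Theorem 3.** *Let $p\ge1$, and let $A$ be a direct sum of any number of copies of $U$. Over either field, full AAR with period $p$ fails on a submanifold of initial guesses of real codimension exactly $s=\lfloor\delta p/2\rfloor$. For a Gaussian initial guess and all sufficiently small $\varepsilon>0$, the first cycle has progress at most $\varepsilon$ with probability at least $c_A\varepsilon^s$, where $c_A>0$.*

*Proof.* Define $M(\mathbf r)\in\mathbb F^p$ by $M_i(\mathbf r)=\mathbf r^*A^i\mathbf r$. Since $A$ is orthogonal and $A^{p+1}=-I$, the values of $M$ lie in
$$\mathcal M=\{z\in\mathbb F^p:z_{p+1-i}=-\overline{z_i}\ \text{ for all }i\}.$$
This is a real vector space of dimension $s$. We have $M(\mathbf e_1)=0$, and the differential of $M_i$ at $\mathbf e_1$ is $\mathbf y\mapsto\overline{y_{i+1}}-y_{p+2-i}$. Every $z\in\mathcal M$ is attained by taking $y_{i+1}=\overline{z_i}/2$.

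Thus, $M$ is a submersion into $\mathcal M$ near $\mathbf e_1$. In a small neighborhood of $\mathbf e_1$, its zero set has codimension $s$, and $\{\|M\|\le\varepsilon/2\}$ has Gaussian measure at least $c_A\varepsilon^s$. In this neighborhood, $\mathbf r,A\mathbf r,\dots,A^p\mathbf r$ are nearly orthonormal, so $\sigma_{0,p}(\mathbf r)\le2\|M(\mathbf r)\|$. Both claims follow from Lemma 1, since $A\boldsymbol\xi$ and $\boldsymbol\xi$ have the same distribution. □

### 4.2 | Eigenvalues on concentric circles

In the second example, the conclusion of Theorem 1 still applies, but a long and extremely flat plateau is typical.

**Theorem 4.** *There are absolute constants $c>0$ and $q_0$ with the following property. For every integer $q\ge q_0$, there are a real normal matrix $A$ of order $n=(2q+1)q^3$ with $\kappa\le3$, and indices $k$ and $K=k+\lfloor q^2/2\rfloor$, such that a Gaussian initial guess over either field satisfies*
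$$\sigma_{k,K-k}(\mathbf r^0)\le e^{-cq},\qquad\rho_K\ge cq^{-1/2}\|\mathbf r^0\|\tag{14}$$
*with probability at least $1-e^{-cq}$. On this event, for every $p\le q^2/4$, full AAR has a cycle with progress at most $e^{-cq}$, at the end of which the residual norm is still at least $cq^{-1/2}\|\mathbf r^0\|$.*

*Proof.* Below, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We construct a well-conditioned polynomial basis in which each element is concentrated on a few neighboring circles. We then show that the coefficients of the GMRES polynomial decay from the inner circles to the outer ones.

1\. *The matrix.* Let $N=q^2$ and $\zeta_0'=1$. For $1\le l\le q$, set
$$\zeta_l=e^{ql},\qquad\Gamma_l=e^{ql(l-1)/2},\qquad g_l=e^{-l^2/2}/\Gamma_l,\qquad\zeta_l'=(1+g_l)\zeta_l.$$
Let $\Lambda$ consist of all $N$th roots of the $2q+1$ numbers $\zeta_l$ and $\zeta_l'$. This set is closed under conjugation, and $1\le|\lambda|\le2^{1/N}e\le3$ on it. Let $A$ be a real normal matrix in which every $\lambda\in\Lambda$ has multiplicity $q$.

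The squared norm of the projection of $\boldsymbol\xi$ onto a complex eigenspace, divided by $\delta q$, has the distribution $\chi_d^2/d$ with $d\in\{q,2q\}$. By the Chernoff bound and a union bound, all these quantities lie in $[1/2,2]$ with probability at least $1-e^{-cq}$. We work on this event. After rescaling $\mathbf r^0$, both Gaussian models give, for every polynomial $f$,
$$\|f(A)\mathbf r^0\|^2=\frac1N\sum_{\lambda\in\Lambda}D_\lambda|f(\lambda)|^2,\qquad\tfrac12\le D_\lambda\le18.\tag{15}$$
In particular, $\|\mathbf r^0\|^2\le18(2q+1)$.

2\. *A localized basis.* Put
$$\pi(\zeta)=\prod_{l=1}^q(1-\zeta/\zeta_l),\qquad\pi_l(\zeta)=\frac{\pi(\zeta)}{1-\zeta/\zeta_l}.$$
For $\zeta_l\le\zeta\le\zeta_l'$,
$$|\pi_l(\zeta)|=\Gamma_l(\zeta/\zeta_l)^{l-1}\prod_{i<l}(1-\zeta_i/\zeta)\prod_{i>l}(1-\zeta/\zeta_i)\asymp\Gamma_l,$$
because $lg_l\le1$ and the ratios in the two products decay geometrically. Together with $\pi(1)\asymp1$, this gives
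$$|\pi(\zeta_i')|\asymp e^{-i^2/2},\qquad0\le i\le q.\tag{16}$$
Define
$$f_{j,l}(z)=\frac{z^j\pi_l(z^N)}{\zeta_l^{j/N}\pi_l(\zeta_l)}\quad(1\le j\le N,\ 1\le l\le q),\qquad h_j(z)=e^{-j^2/(2N)}z^j\pi(z^N)\quad(0\le j<N).$$
The $\pi_l$ are multiples of the Lagrange polynomials for $\zeta_1,\dots,\zeta_q$. Hence, the $f_{j,l}$ form a basis of the polynomials of degree at most $qN$ that vanish at zero. Adding the $h_j$ gives a basis of all polynomials of degree at most $K:=qN+N-1$. In this basis, the value of a polynomial at zero is its coefficient of $h_0$.

We assign the *position* $l$ to $f_{j,l}$, the position $j/q$ to $h_j$, and the position $i$ to the eigenvalues with $\lambda^N\in\{\zeta_i,\zeta_i'\}$. We claim that every basis polynomial $f$ satisfies
$$|f(\lambda)|\le C\exp\big(-\tfrac12(\operatorname{pos}\lambda-\operatorname{pos}f)^2\big),\qquad\lambda\in\Lambda.\tag{17}$$
The polynomial $h_j$ vanishes when $\lambda^N=\zeta_i$. When $\lambda^N=\zeta_i'$, we have $|\lambda|^j\asymp e^{ij/q}$, so (16) gives
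$$|h_j(\lambda)|\asymp e^{-(i-j/q)^2/2}.\tag{18}$$
When $\lambda^N=\zeta_i$, the modulus of $f_{j,l}(\lambda)$ is one for $i=l$ and zero otherwise. When $\lambda^N=\zeta_l'$, it is at most $C$. When $\lambda^N=\zeta_i'$ with $i\ne l$, the ratio $y=\zeta_i'/\zeta_l$ is at least $e^q$ or at most $2e^{-q}$. Thus, $y^{j/N}\le2|1-y|$, and
$$|f_{j,l}(\lambda)|=\frac{y^{j/N}|\pi(\zeta_i')|}{|1-y|\,|\pi_l(\zeta_l)|}\le\frac{Ce^{-i^2/2}}{\Gamma_l}\le Ce^{-(i^2+l^2)/2}.$$
This proves (17).

3\. *Conditioning of the basis.* Let $V$ have the entries $N^{-1/2}f(\lambda)$, with rows indexed by $\Lambda$ and columns by the basis polynomials. Let $V_t$ be obtained by multiplying each entry by $\exp(t(\operatorname{pos}\lambda-\operatorname{pos}f))$.

On each circle, $f_{j,l}$ and $h_j$ are constant multiples of $\lambda^j$. A unitary Fourier transform on each circle therefore splits $V$, and likewise $V_t$, into $N$ blocks indexed by $j$ modulo $N$. Each block has one row per circle, $q$ columns of type $f$, and one column of type $h$. The entries of a block of $V$ have the moduli $|f(\lambda)|$. Every unit interval contains the positions of a bounded number of its rows and columns. Bounding the absolute row and column sums by means of (17), we obtain
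$$\|V\|\le C,\qquad\|V_t-V\|\le C|t|\quad(|t|\le1).\tag{19}$$

We also have $\|V\mathbf y\|\ge c\|\mathbf y\|$, as can be checked one block at a time. The rows belonging to $\zeta_1,\dots,\zeta_q$ reproduce the coefficients of the $f_{j,l}$, so these coefficients have norm at most $\|V\mathbf y\|$. The remaining column has norm at least $c$ by (18), since some integer $i\in[0,q]$ is within $1/2$ of $j/q$. By the triangle inequality and (19), its coefficient is at most $C\|V\mathbf y\|$ in modulus.

4\. *Decay of the GMRES coefficients.* Let $D=\operatorname{diag}(D_\lambda)$. The Gram matrix $H=V^*DV$ of the basis for the norm (15) satisfies $cI\le H\le CI$, and it is real if $\mathbf r^0$ is real. Let $\mathbf e$ be the coordinate vector of $h_0$. Minimizing $\mathbf y^*H\mathbf y$ subject to $\mathbf e^*\mathbf y=1$ gives the coefficients of the $K$th GMRES polynomial:
$$\mathbf y=\rho_K^2H^{-1}\mathbf e,\qquad\rho_K^2=(\mathbf e^*H^{-1}\mathbf e)^{-1}\asymp1.$$
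This proves the second inequality in (14).

For the first, we use the conjugation argument of Combes and Thomas[19] (see Demko et al.[20] for related decay bounds). Let $E_t=\operatorname{diag}(e^{t\operatorname{pos}f})$. Since $D$ is diagonal,
$$E_tHE_t^{-1}=V_{-t}^*DV_t.$$
By (19), this matrix differs from $H$ by at most $C|t|$ in norm. For a sufficiently small absolute constant $t>0$, its inverse therefore has norm at most $C$. As $E_t\mathbf e=\mathbf e$, we conclude that $\|E_t\mathbf y\|\le C$.

Now, delete from the GMRES polynomial all terms $h_j$ with $j\ge N/2$. Their positions are at least $q/2$, so the deleted coefficients have norm at most $Ce^{-tq/2}$. The remaining polynomial $\tilde f$ satisfies $\tilde f(0)=1$ and has degree at most $k:=K-\lfloor N/2\rfloor$. The vector $\tilde f(A)\mathbf r^0-\mathbf r_G^K$ lies in $A\mathcal K_K$ and is orthogonal to $\mathbf r_G^K$. Therefore,
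$$\rho_k^2-\rho_K^2\le\|\tilde f(A)\mathbf r^0\|^2-\rho_K^2=\|\tilde f(A)\mathbf r^0-\mathbf r_G^K\|^2\le Ce^{-tq}.$$
Since $\rho_k\ge\rho_K\ge c$, this proves (14) for large $q$.

5\. *The cycles of AAR.* Let $p\le q^2/4$, so that $2p\le K-k$. If the indices $d_\ell$ of Lemma 1 never reach $k$, some cycle has zero progress and residual norm at least $\rho_k$. Otherwise, the first $d_\ell\ge k$ satisfies $d_\ell+p\le K$. By (2), the cycle that starts there has progress at most $\sigma_{k,K-k}$, and it ends with residual norm at least $\rho_K$. □

*Remark 4.* Fix $p$ with $s\ge1$, and take $\varepsilon=e^{-cq}$ in (12). Any constant $L$ that is valid for the matrices of Theorem 4 must then satisfy $L\ge\exp(c'n^{1/4})$ for large $q$, with $c'>0$. These matrices have exponentially close pairs of eigenvalues. The theorem rules out a polynomial guarantee in terms of $n$ and $\kappa$, but it does not suggest that such plateaus are common in applications.

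## 5 | CONCLUSIONS AND FUTURE DEVELOPMENTS

We have determined how much the period of full AAR protects against stagnation in exact arithmetic. In the worst case over nonsingular matrices, the failing initial guesses have real codimension $\lfloor p/2\rfloor$ for real data and $p$ for complex data. The same numbers are the optimal exponents in the probability of near-stagnation for a Gaussian initial guess. However, even for well-conditioned normal matrices, a fixed period and a Gaussian initial guess do not guarantee inverse-polynomial progress in every cycle.

The growth of the best constant remains open. For fixed $p$ and $\kappa\le3$, its logarithm is at most of order $n^3$ and, along a sequence of dimensions, at least of order $n^{1/4}$. It would also be useful to know whether a polynomial bound holds when the eigenvalues are well separated. Truncated and augmented AAR are not covered, because Lemma 1 does not apply to them, and the effect of rounding errors requires a separate analysis.
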